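# The growth order of the optimal linear fusion error under multiple packet dropouts in time-invariant systems, and a barrier for polynomial filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centralized fusion filtering when scalar measurements are lost independently and replaced by the last value received. The plant is time-invariant, controllable and detectable. The measurement noise has a nondegenerate independent part, and the arrival probabilities are bounded away from 0 and 1. For every such system we determine the error of the optimal linear filter up to constant factors. It is bounded if and only if the powers of the state matrix converge. Otherwise it grows like $t^\alpha$, with an explicit rational $\alpha\ge1/2$, when the spectral radius is one, and like the state variance divided by $t$ when it exceeds one. For Gaussian systems, the same boundedness criterion holds for the optimal polynomial filter of any fixed degree. In contrast, the conditional mean has bounded error whenever the spectral radius is at most one.

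## 1. Introduction

A receiver that misses a measurement often keeps the previous one. Filters for this model of multiple packet dropouts were derived by Sahebsara, Chen and Shah [1] and by Sun, Xie, Xiao and Soh [2], following Nahi's work on uncertain observations [3]. The linear least-mean-squares (LLMS) filter has gains that depend only on the arrival probabilities, so they can be computed in advance.

Hypercomplex algebras make such filters cheaper [4]. Fernández-Alcalá, Jiménez-López, Le Bihan and Cheong Took [5] allow each real component of a tessarine measurement to drop out separately. Under properness conditions, they compute the LLMS fusion filter in reduced dimension and apply it to a model of motion. The behaviour of its error over long horizons is not examined there.

The steady-state results that we know for linear filters of this kind assume a stable plant [2,6,7]. This excludes the usual models of tracking and rotation. Multiplicative observation noise is known to obstruct the estimation of unstable states [8]. However, we know of no necessary and sufficient boundedness condition, and no growth law, for held measurements. Exact stability conditions do exist for the Kalman filter with intermittent observations [9,10], but its gains depend on the realized arrivals.

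The standard way to improve on an LLMS filter while keeping deterministic gains is to use polynomials of the observations [11,12]. It is therefore natural to ask how large the linear error becomes, and whether a polynomial filter can keep it bounded.

This paper answers both questions for controllable, detectable, time-invariant systems with nondegenerate noise and independent dropouts whose probabilities stay away from 0 and 1. Specifically, we:

1. determine the order of the LLMS error for every such system;
2. prove, in the Gaussian case, that a polynomial filter of fixed degree has bounded error only if the linear filter does;
3. prove that no fixed degree improves the order for a class of Gaussian systems that includes constant-velocity models and undamped oscillators.

For the motion model of [5], the optimal error has order $\sqrt t$ at every fixed degree, whereas the conditional mean has bounded error.

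The first proof combines the classical equivalent-noise description of dropouts with a causal Littlewood–Paley decomposition. It also uses maximal minors, as in the theory of valuated matroids [13]. Lower bounds for estimators of bounded degree were developed, for other models, by Schramm and Wein [14]. Our bound uses a property of the holding mechanism: when two consecutive measurements coincide, receiving the second and losing it produce the same data.

Section 2 defines the exponents, and Section 3 describes the model. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. The theorems are proved in Appendices A and B.

### 1.1. Notations

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $a\lesssim b$ if $a\le cb$ for all large $t$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the model, on the bound $\delta$ below and on the degree $d$, but never on $t$.

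The derivative along a vector $h$ is $\partial_h$, and $\nabla_{\mathcal U}$ is the gradient projected on a subspace $\mathcal U$. The subscripts $c$ and $u$ denote the spectral parts of a system belonging to eigenvalues of modulus equal to one and greater than one, respectively.

## 2. Definitions and Preliminaries

**Definition 1.** Let $A\in\mathbb R^{n\times n}$ have spectral radius $\rho$.

- $M$ is the largest size of a Jordan block whose eigenvalue has modulus $\rho$.
- The *increment order* $m$ is the largest size of a Jordan block whose eigenvalue has modulus one, where blocks with eigenvalue $1$ count with their size minus one. If there is no such block, $m=0$.
- $w=\max(2m-1,0)$.

The sequence $A^t$ converges exactly when $\rho\le1$ and $m=0$.

**Definition 2.** Suppose that $\rho=1$, and let $C$ have rows $c_1,\dots,c_N$. Let $m_j$ be the least integer $k\ge0$ such that $|c_j(A-I)A^t|=O(t^{k-1})$, and put $w_j=\max(2m_j-1,0)$.

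For an eigenvalue $\lambda$ and a set $X$ of rows, restrict all the rows $cA^k$, with $c\in X$ and $k\ge0$, to the complex generalized eigenspace of $\lambda$. Let $o_\lambda(X)$ be the dimension of their span. For a row $f$, define

$$
\varphi_\lambda(f,s)=\max_{J\subset\{1,\dots,N\}}\Big[2s\,o_\lambda\big(\{c_j:j\in J\}\cup\{f\}\big)-\sum_{j\in J}w_j\Big],
$$

$$
\alpha(f)=\max_{|\lambda|=1}\ \max_{0\le s\le1}\big[\varphi_\lambda(f,s)-\varphi_\lambda(0,s)-s\big].\tag{1}
$$

The *growth exponent* $\alpha$ is the largest $\alpha(f)$ over the $n$ coordinate rows.

The bracket in (1) is continuous and piecewise linear in $s$, with integer intercepts and odd integer slopes. In particular, $\alpha$ is rational and can be computed from finitely many observability ranks.

**Lemma 1.** *Fix finitely many distinct numbers $\lambda$ of modulus one. Uniformly over the sequences $p(i)=\sum_\lambda\sum_{k<n}p_{\lambda k}\lambda^ii^k$,*

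$$
\sum_{0\le i<t}|p(i)|^2\asymp\sum_{\lambda,k}|p_{\lambda k}|^2t^{2k+1}\asymp t\max_{0\le i\le3t}|p(i)|^2 .
$$

*Proof.* Divide the Gram matrix of the sequences $\lambda^i(i/t)^k$, $0\le i<t$, by $t$. It converges to a block diagonal matrix of Hilbert matrices, which is positive definite. This gives the first relation. The second follows from the first and the triangle inequality. ∎

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector of any dimension, and let $\gamma$ be independent of $\xi$. Let $G(\gamma,\xi)$ be a polynomial of degree at most $d$ in $\xi$. Then:*

*(a) $\|\nabla G\|_2^2\le d\|G\|_2^2$.*

*(b) Let $\vartheta$ be a random vector in a fixed subspace of dimension at most $n+1$, and let $c$ be a random scalar. Both may depend on $(\gamma,\xi)$. Then*

$$
E|c\,G(\gamma,\xi+\vartheta)|\lesssim\|c\|_4\,\big\|(1+|\vartheta|)^d\big\|_4\,\|G\|_2 .
$$

*Proof.* Part (a) follows from the Hermite expansion. For (b), write $\xi=g+\xi^\perp$ orthogonally, with $g$ in the subspace. Equivalence of norms on polynomials of degree at most $d$ in $n+1$ variables gives

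$$
|G(\gamma,\xi+\vartheta)|\lesssim(1+|g|+|\vartheta|)^d\,E[G^2\mid\gamma,\xi^\perp]^{1/2}.
$$

Now apply Hölder's inequality. ∎

## 3. Problem formulation

We use real coordinates and stack all sensors into $N$ scalar channels:

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t),&&t\ge0,\\
z(t)&=Cx(t)+Lu(t)+v(t),&&t\ge1,\\
y_j(t)&=\gamma_j(t)z_j(t)+(1-\gamma_j(t))y_j(t-1),&&t\ge2,
\end{aligned}\tag{2}
$$

with $y(1)=z(1)$. The term $Lu(t)$ correlates the state and measurement noises. The following hypotheses hold throughout.

- **(H1)** The vectors $x(0)$, $u(t)\in\mathbb R^q$ and $v(t)$ are all independent and centred. Their covariances are $\Gamma_0\ge0$, $I$ and $R>0$, respectively.
- **(H2)** The pair $(A,B)$ is controllable, and $(A,C)$ is detectable.
- **(H3)** The $\gamma_j(t)$ are Bernoulli variables, independent of each other and of the vectors in (H1). Their known means $p_j(t)$ lie in $[\delta,1-\delta]$ for some $\delta>0$.

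Define

$$
\mathcal P_d(t)=\min_{\deg F\le d}E\big|x(t)-F(y(1),\dots,y(t))\big|^2 .
$$

The polynomial $F$ may use the entire record, and its coefficients may depend arbitrarily on $t$ and on the model. If $P(t|t)$ is the LLMS error covariance, then $\mathcal P_1(t)=\operatorname{tr}P(t|t)$.

**Remark 1.** In the model of [5], $C$ is a stack of identity matrices, so detectability is automatic. Under joint properness, the reduced tessarine filter gives the same estimate as the real LLMS filter.

The next proposition puts the classical equivalent-noise model in the form that we need. Set $W_j(1)=0$ and

$$
W_j(t)=\frac{1-p_j(t)}{p_j(t)}\,E\big(z_j(t)-y_j(t-1)\big)^2,\qquad t\ge2 .\tag{3}
$$

A *trajectory* is a real or complex solution of $\chi(r+1)=A\chi(r)+B\eta(r)$ with $\chi(0)=\Gamma_0^{1/2}\eta_*$, considered together with its inputs. Its energy is

$$
[\chi]^2=|\eta_*|^2+\sum_{r<t}|\eta(r)|^2+\sum_{r=1}^t\sum_{j=1}^N\frac{|c_j\chi(r)|^2}{1+W_j(r)} .
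$$

**Proposition 1.** *For every real row $f$,*

$$
fP(t|t)f^{\mathsf T}\asymp\sup_\chi\frac{|f\chi(t)|^2}{[\chi]^2}.\tag{4}
$$

## 4. Growth of the centralized fusion filtering error

**Theorem 1.** *Assume (H1)–(H3).*

1. *If $A^t$ converges, then $\mathcal P_1(t)\asymp1$.*
2. *If $\rho=1$ and $m\ge1$, then*
$$
\mathcal P_1(t)\asymp t^{\alpha},\qquad \frac12\le\alpha\le\frac{(2m-1)(2M-1)}{2M}.\tag{5}
$$
*The upper value is attained if $m_j=m$ for every channel. Moreover, $1+fP(t|t)f^{\mathsf T}\asymp t^{\alpha(f)}$ for each fixed row $f$.*
3. *If $\rho>1$, then*
$$
\mathcal P_1(t)\asymp\rho^{2t}t^{2M-3}\asymp\frac{E|x(t)|^2}{t}.
$$

Thus the order does not depend on the arrival probabilities allowed by (H3). It is also unchanged by adding copies of existing sensors.

**Theorem 2.** *Assume (H1)–(H3), with $x(0)$, $u$ and $v$ Gaussian. Fix any degree $d\ge1$.*

1. *If $\rho=1$ and $m\ge1$, then $\mathcal P_d(t)\gtrsim\sqrt t$. If in addition $m=1$, then $\mathcal P_d(t)\asymp\mathcal P_1(t)$.*
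2. *If $\rho>1$, then $\mathcal P_d(t)\gtrsim t^{-dw}\,\mathcal P_1(t)$. If in addition $m=0$, then $\mathcal P_d(t)\asymp\mathcal P_1(t)$.*

*Consequently, $\sup_t\mathcal P_d(t)<\infty$ if and only if $A^t$ converges.*

**Remark 2.** The conditional mean can do much better. In the Gaussian case, $\gamma_j(t)=1$ exactly when $y_j(t)\ne y_j(t-1)$, almost surely. The conditional mean is therefore a Kalman filter with intermittent observations, as in [9,10].

A standard argument bounds its error for $\rho\ge1$. By detectability, $n$ consecutive complete receptions determine $(x_c,x_u)$ with bounded mean squared error. Predicting $a$ steps further, and estimating the stable part by zero, gives error $O((1+a)^{2n}\rho^{2a})$. Put $p_*=\inf p_j(t)$. The probability of finding no complete run in the last $kn$ steps is at most $(1-p_*^{nN})^k$. Hence the error is bounded whenever
$$\rho^{2n}(1-p_*^{nN})<1.$$
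This always holds for $\rho=1$, and it holds for $\rho>1$ when dropouts are rare enough.

**Remark 3.** Theorem 1 also holds when the channels are grouped into packets, with one indicator per packet. For $\rho=1$, Definition 2 assigns an order $m_j$ to any linear combination of a packet's channels. Before applying (1), choose a basis within each packet adapted to the nested subspaces on which this order is at most $0,1,2,\dots$. The proof is in Appendix A.7.

## 5. Examples

We assume (H1)–(H3), and Gaussian variables when $d>1$.

### 5.1. Example 1

Consider the scalar tessarine equation $x(t+1)=Fx(t)+u(t)$, with nonsingular real noise covariance and any number of sensors observing $x(t)$. In the notation of [5], let $F=a+b\eta+c\eta'+e\eta''$. The real state matrix is diagonalizable over $\mathbb C$. Its eigenvalues are $F_\pm=(a\pm c)+\mathrm i(b\pm e)$ and their conjugates.

The LLMS error is bounded exactly when each of $F_\pm$ lies in the open unit disc or equals $1$. In the remaining cases with $\rho=1$, the error has order $\sqrt t$ at every fixed degree. Thus $F=1$ gives bounded error, while $F=-1$ and $F=\eta$ do not. For $\rho>1$, the LLMS error has order $\rho^{2t}/t$.

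### 5.2. Example 2

The motion model of [5] has four position–velocity pairs, so $M=2$ and $m=1$. Position channels have $w_j=1$, and velocity channels have $w_j=0$. The ranks in (1) add over the four pairs. For a position coordinate,

$$
\alpha(f)=\max_{0\le s\le1}\big[4s-\max(2s,4s-1)-s\big]=\tfrac12 .
$$

Hence $\mathcal P_d(t)\asymp\sqrt t$ for every fixed $d$. Without the velocity channels, $\mathcal P_d(t)\asymp t^{3/4}$.

For a chain of $M$ integrators, formula (1) gives the following LLMS exponents.

| Measured components | $M=1$ | $M=2$ | $M=3$ | General $M\ge3$ |
|---|---|---|---|---|
| All, in chain coordinates | $0$ | $1/2$ | $2$ | $2M-4$ |
| Position only | $0$ | $3/4$ | $5/2$ | $(2M-3)(2M-1)/(2M)$ |

## 6. Discussion

Holding a measurement produces an error comparable to an increment of the signal. Under (H1)–(H3), a linear filter has bounded error exactly when the state increments have bounded variance. For Gaussian systems, no fixed polynomial degree changes this criterion. When $\rho=1$, one test of equality per measurement suffices for bounded error.

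Theorem 1 gives orders and does not identify leading constants. Theorem 2 leaves the exact polynomial order open in two cases: $\rho=1$ with $m\ge2$, and $\rho>1$ with $m\ge1$. In the second case it does identify the exponential rate. Its proof uses the independence of the scalar channels, and we do not claim it for shared packets.

## Appendix A. Proof of Theorem 1

### A.1. Proof of Proposition 1

The record $y$ is related by an invertible causal linear map to $\tilde y$, where $\tilde y(1)=z(1)$ and

$$
\tilde y_j(t)=y_j(t-1)+\frac{y_j(t)-y_j(t-1)}{p_j(t)}
=z_j(t)+\Big(\frac{\gamma_j(t)}{p_j(t)}-1\Big)\big(z_j(t)-y_j(t-1)\big).
$$

By (H3), the last terms are uncorrelated with each other and with $x(0),u,v$. Their variances are (3).

Since $R>0$, the joint covariance of $u(t)$ and $\tilde y(t)-Cx(t)$ lies between two fixed positive multiples of $\operatorname{diag}(I,I+W(t))$, where $W=\operatorname{diag}(W_j)$. Replacing it by this diagonal matrix changes the error of every linear estimator by a bounded factor.

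After the replacement, the normalized initial state and inputs have error covariance $(I+H^{\mathsf T}V^{-1}H)^{-1}$. Here $H$ maps them to the outputs, and $V$ is the output noise covariance. The quadratic form of $I+H^{\mathsf T}V^{-1}H$ is $[\chi]^2$, which gives (4). ∎

A trajectory with a single input at time $t-1$ shows that $\mathcal P_1(t)\gtrsim1$. This settles the case $\rho<1$, where the state variance is bounded.

We shall repeatedly write $y_j(t-1)=z_j(t-a)$. The *age* $a$ is independent of $z$, and

$$
\Pr(a=1)\ge\delta,\qquad \Pr(a=k)\le(1-\delta)^{k-1}.\tag{6}
$$

### A.2. The case $\rho>1$

Put $\mu(t)=\rho^tt^{M-1}$. Controllability gives $E|x(t)|^2\asymp\mu(t)^2$, and hence $W_j(t)\lesssim\mu(t)^2$. Let $E_\rho$ be the spectral subspace of the eigenvalues of modulus $\rho$.

*Upper bound.* Let $[\chi]\le1$. Variation of constants gives $\chi(r)=A^ra+O(\rho_1^r)$ for $r\le t$. Here $1<\rho_1<\rho$ is fixed, $a\in E_\rho$ and $|a|\lesssim1$. Therefore

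$$
\chi(r)/\mu(r)=\sum_{|\lambda|=\rho}(\lambda/\rho)^ra_\lambda+O(1/r),\qquad Aa_\lambda=\lambda a_\lambda .
$$

The energy bounds $\sum_{r\le t}|C\chi(r)|^2/\mu(r)^2$. By Lemma 1, $t\sum_\lambda|Ca_\lambda|^2\lesssim1$. Detectability gives $|a_\lambda|\lesssim|Ca_\lambda|$, so $|\chi(t)|^2\lesssim\mu(t)^2/t$.

*Lower bound.* Choose a real $a\in E_\rho$ with $|A^ta|\asymp\mu(t)$. Starting from zero, use the first $n$ inputs to obtain

$$
\chi(r)=A^ra,\qquad r\ge n.\tag{7}
$$

The covariance of $x(n)$ is positive definite. Thus (3) and (6) give, for $r>n$,

$$
W_j(r)\gtrsim|c_j(A-I)A^{r-1-n}|^2\gtrsim|c_jA^ra|^2 .
$$

The last step uses the invertibility of $A-I$ on $E_\rho$. Hence $[\chi]^2\lesssim t$, and (4) proves part 3.

### A.3. The case $\rho=1$: choosing the channels at each scale

The increment $z_j(t)-z_j(t-1)$ equals $c_j(A-I)x(t-1)$ plus an independent term of constant positive variance. Up to a decaying term, $c_j(A-I)A^i$ is an exponential polynomial of degree $m_j-1$, or zero if $m_j=0$. By controllability, multiplication by $B$ does not lower this degree. Lemma 1 gives

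$$E(z_j(t)-z_j(t-1))^2\asymp t^{w_j}.$$

An increment over $a$ steps has second moment $O(a^2t^{w_j})$. By (6),

$$
W_j(t)\asymp t^{w_j}.\tag{8}
$$

Also, $w_j\le w$ for every $j$.

Fix a row $f$, an eigenvalue $\lambda$ of modulus one, and a scale $\tau=t^s$ with $0\le s\le1$. For a rational function $a(\zeta)$, let $\operatorname{ord}a$ be its pole order at $\lambda$, counted negatively for a zero. Put $|a|_\tau=\tau^{\operatorname{ord}a}$ and $|0|_\tau=0$. This size is multiplicative, and the size of a sum is at most the largest size of its terms.

Let $G(\zeta)=(\zeta I-A)^{-1}B$. Form a list of rows $g_l$ with weights $\omega_l$:

- the $q$ rows of the identity, with weight $1$;
- the rows $c_jG$, with weight $t^{-w_j/2}$.

Choose $q$ of these rows, indexed by $\mathcal B$, to maximize $|\det(g_b)_{b\in\mathcal B}|_\tau\prod_{b\in\mathcal B}\omega_b$. Expand

$$
g_l=\sum_{b\in\mathcal B}a_{lb}g_b,\qquad fG=\sum_{b\in\mathcal B}a_bg_b .
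$$

Only finitely many rational functions occur as $t$ and $\tau$ vary. Cramer's rule and maximality give

$$
\omega_l|a_{lb}|_\tau\le\omega_b .\tag{9}
$$

We claim that

$$
H_\lambda(\tau):=\max\Big(1,\max_b\frac{|a_b|_\tau}{\omega_b}\Big)=t^{[\varphi_\lambda(f,s)-\varphi_\lambda(0,s)]/2}.\tag{10}
$$

The least common denominator of all minors of a proper transfer matrix is the characteristic polynomial of a minimal realization [15]. Since $(A,B)$ is controllable, the largest pole order at $\lambda$ among the minors of $XG$, including the empty minor, is therefore $o_\lambda(X)$.

The determinants in our maximization are the minors of $CG$, and all weights are at most one. So the maximum is $t^{\varphi_\lambda(0,s)/2}$. If $fG$ is added to the list with weight one, the maximum becomes $t^{\varphi_\lambda(f,s)/2}$.

Exchanging one row of $\mathcal B$ for $fG$ shows that the ratio of these maxima is at least $H_\lambda(\tau)$. Expanding any determinant in the basis $\mathcal B$ and using (9) shows that it is at most $H_\lambda(\tau)$. This proves (10).

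### A.4. Lower bound

Suppose that $\alpha(f)>0$, and take $\lambda,s$ attaining (1). Then $s>0$, and some $b\in\mathcal B$ attains the maximum in (10).

Let $U$ be the rational column with $g_bU=1$ and $g_{b'}U=0$ for the other $b'\in\mathcal B$. Choose a polynomial $\pi$ such that $\pi U$ and $\pi GU$ are polynomial. Let $k$ be the order of its zero at $\lambda$.

Take a smooth function $\theta$ supported in $[-1/4,1/4]$ and equal to the exponential function near zero. Put $\psi(r)=\lambda^r\theta((r-t)/\tau)$. Let $\zeta$ act as the forward shift, and define

$$
\eta=(\pi U)\psi,\qquad \chi=(\pi GU)\psi .
$$

This is a trajectory. For large $t$, it vanishes for $r\le t/2$.

If a polynomial $p$ has a zero of order exactly $i$ at $\lambda$, Taylor's formula gives $p\psi=O(\tau^{-i})$ and $|(p\psi)(t)|\asymp\tau^{-i}$. The components of $\eta$ and $C\chi$ are the sequences $(\pi a_{lb})\psi$, and $f\chi=(\pi a_b)\psi$. By (8) and (9),

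$$
[\chi]^2\lesssim\tau^{1-2k}\omega_b^2,\qquad |f\chi(t)|^2\asymp\tau^{-2k}|a_b|_\tau^2 .
$$

Consequently,

$$
|f\chi(t)|^2/[\chi]^2\gtrsim H_\lambda(\tau)^2/\tau=t^{\alpha(f)}.\tag{11}
$$

### A.5. Upper bound

Let $[\chi]\le1$. By controllability, extend $\chi$ backwards with bounded inputs so that it vanishes for $r\le-n$. Set $\eta(r)=0$ for $r\ge t$, and regard sequences as formal series in the delay $D=1/\zeta$. Then $\chi=G\eta$. By (8), the sequence $g_l\eta$, restricted to times at most $t$, has $\ell^2$ norm $O(1/\omega_l)$.

*Separating frequencies.* By the Chinese remainder theorem, for each eigenvalue $\lambda$ of modulus one there is a polynomial $\Pi_\lambda(D)$ such that:

- $\Pi_\lambda-1$ vanishes to order $n$ at $1/\lambda$;
- $\Pi_\lambda$ vanishes to order $n$ at $1/\lambda'$ for the other such eigenvalues $\lambda'$;
- every possible $\Pi_\lambda a_b$ has no finite pole in $D$, except perhaps $1/\lambda$.

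The function $(1-\sum_\lambda\Pi_\lambda)fG$ has no pole in $|D|\le1$, so it contributes $O(1)$ to $f\chi(t)$. It remains to bound $(\Pi_\lambda f\chi)(t)$ for each $\lambda$.

*Separating scales.* Fix a positive integer $K$ larger than $|\operatorname{ord}a_b|$ for every nonzero $a_b$ that can occur. Set

$$
\beta_\tau=\frac{1/\tau}{1-(1-1/\tau)\lambda D},\qquad \Lambda_\tau=\big(1-(1-\beta_\tau)^K\big)^K .
$$

Then $\Lambda_1=1$. Let $\tau_*$ be the largest power of two not exceeding $t$. Put $\Psi_\tau=\Lambda_\tau-\Lambda_{2\tau}$ for powers of two $\tau<\tau_*$, and $\Psi_{\tau_*}=\Lambda_{\tau_*}$. These functions sum to one.

On the circle $|D|=1-1/t$, write $\epsilon=|1-\lambda D|\ge1/t$. There,

$$
|\beta_\tau|\lesssim\frac1{1+\tau\epsilon},\qquad |1-\beta_\tau|\lesssim\frac{\tau\epsilon}{1+\tau\epsilon}.
$$

It follows that $|\Psi_\tau|\lesssim\min(\tau\epsilon,1/(\tau\epsilon))^K$. This includes $\tau=\tau_*$, because $\tau_*\epsilon\ge1/2$. Since $|\Pi_\lambda a_b|\lesssim\epsilon^{-\operatorname{ord}a_b}$, we obtain

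$$
|\Psi_\tau\Pi_\lambda a_b|\lesssim|a_b|_\tau\min\big(1,1/(\tau\epsilon)\big).
$$

The function on the left is analytic in $|D|<1$. By Parseval's identity on our circle, its first $t+n+1$ coefficients have $\ell^2$ norm $O(|a_b|_\tau\tau^{-1/2})$.

Now use $f\chi=\sum_ba_b\,g_b\eta$ with the basis chosen at scale $\tau$. The Cauchy–Schwarz inequality gives

$$
|(\Psi_\tau\Pi_\lambda f\chi)(t)|\lesssim H_\lambda(\tau)\tau^{-1/2}.
$$

By (10), the right side is at most $t^{\alpha(f)/2}$. The bracket in (1) has finitely many linear pieces, each of nonzero slope. On each piece, these bounds therefore form a geometric progression as $\tau$ doubles, with a fixed ratio different from one. Their sum is $O(t^{\alpha(f)/2})$.

Together with (4) and (11), this proves $1+fP(t|t)f^{\mathsf T}\asymp t^{\alpha(f)}$.

### A.6. Bounds on the exponent

By detectability, there are rational matrices $X,Y$, regular at $\lambda$, with $X(\zeta I-A)+YC=I$. Thus $fG=fXB+fYCG$ is a combination of the $g_l$ with coefficients regular at $\lambda$. By (9), $H_\lambda(\tau)\le t^{w/2}$.

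Adding one row increases $o_\lambda$ by at most $M$. Hence

$$
\alpha(f)\le\max_{0\le s\le1}\big[\min(2sM,w)-s\big]=w\Big(1-\frac1{2M}\Big).
$$

For $m=0$, this completes part 1. For $m\ge1$, it is the upper bound in (5).

Suppose that all $w_j=w$. Choose $\lambda$ and a coordinate row $f$ with $o_\lambda(\{f\})=M$, and take $s=w/(2M)$. Then $\varphi_\lambda(0,s)=0$ and $\varphi_\lambda(f,s)\ge w$, so the bound is attained.

Finally, $\mathcal P_1$ depends only on the second moments in (H1). The bound $\alpha\ge1/2$ therefore follows from (17) below with $d=1$, whose proof does not use Theorem 1. ∎

### A.7. Shared packets

For a packet with rows $C'$, the equivalent noise covariance $W'(t)$ is the matrix version of (3). Let $\ell$ be a row acting on the packet. If $\rho=1$, the proof of (8) gives, uniformly in $\ell$,

$$
\ell W'(t)\ell^{\mathsf T}\asymp|\ell|^2+\sum_{k\ge1}t^{2k-1}Q_k(\ell).
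$$

Here $Q_k(\ell)$ is the sum of squared norms of the coefficients of $\lambda^ii^{k-1}$, $|\lambda|=1$, in $\ell C'(A-I)A^iB$.

The kernel of $\sum_{k'\ge k}Q_{k'}$ consists of the combinations of order less than $k$. In an adapted basis, therefore, $W'(t)\asymp\operatorname{diag}(t^{w_j})$ as quadratic forms. The variational problem is then the one already solved.

For $\rho>1$, the estimates of A.2 hold uniformly in $\ell$. They give $(C'A^ra)(C'A^ra)^{\mathsf T}\lesssim W'(r)\lesssim\mu(r)^2I$, which is all that the argument requires. ∎

## Appendix B. Proof of Theorem 2

Fix $t$. Generate $x(0)$ and the noises up to time $t$ from a standard Gaussian vector $\xi$, using separate coordinates for each independent vector in (H1). For a coordinate row $f$ and a scalar polynomial $F$ of degree at most $d$, put

$$
e(\gamma,\xi)=F(y(1),\dots,y(t))-fx(t).
$$

For each $\gamma$, this is a polynomial of degree at most $d$ in $\xi$.

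Let $\partial_{j,r}$ be the derivative with respect to $v_j(r)$, with all other noise values fixed. Since $F$ depends on $\xi$ only through $z$, every direction $h$ satisfies

$$
\partial_he=\sum_{j,r}\big(\partial_hz_j(r)\big)\,\partial_{j,r}e-f\,\partial_hx(t).\tag{12}
$$

Let $\mathcal U$ be a subspace of dimension at most $n$. For each $r$, let $\xi^r$ be a linear function of $\xi$ such that $\xi^r-\xi\in\mathcal U$ and $\|\xi^r-\xi\|_2\lesssim1$. Lemma 2 and $R>0$ give

$$
\sum_{j,r}\big|E\,\partial_{j,r}e(\gamma,\xi^r)\big|^2\lesssim\sum_{j,r}\|\partial_{j,r}e\|_2^2\lesssim\|e\|_2^2 .\tag{13}
$$

### B.1. The effect of a dropout

The next lemma improves (13) when the increments are typically large but are small at $\xi^r$.

**Lemma 3.** *Fix a channel $j$, a number $\sigma\ge1$ and a set $\mathcal T\subset\{3,\dots,t\}$. Put $\kappa_{j,r}=|\nabla_{\mathcal U}(z_j(r)-z_j(r-1))|$. Suppose that, uniformly for $r\in\mathcal T$ and $1\le a<r$,*

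$$
\kappa_{j,r}\ge1,\qquad \big\|(z_j(r)-z_j(r-a))(\xi^r)\big\|_2\lesssim\sigma a^n .
$$

*Then*

$$
\sum_{r\in\mathcal T}\kappa_{j,r}^2\,\big|E\,\partial_{j,r}e(\gamma,\xi^r)\big|^2\lesssim\sigma^{2d}\|e\|_2^2 .
$$

*Proof.* Fix $r$, and abbreviate $\partial=\partial_{j,r}$ and $\kappa=\kappa_{j,r}$. Choose a unit vector $k\in\mathcal U$ with $\partial_k(z_j(r)-z_j(r-1))=\kappa$. For $i=0,1$, obtain $\gamma^i$ from $\gamma$ by setting $\gamma_j(r-1)=1$ and $\gamma_j(r)=i$.

Starting from $\xi^r$, change $v_j(r-1)$ so that $z_j(r-1)$ equals the value of $y_j(r-1)$ at $(\gamma,\xi^r)$. Call the new point $\xi'$.

If $\gamma_j(r)=1$, then $(\gamma,\xi^r)$ and $(\gamma^1,\xi')$ produce the same record, and $z_j(r)$ occupies the same places in it. If $\gamma_j(r)=0$, then $\partial e=0$. Since $(\gamma^1,\xi')$ does not depend on $\gamma_j(r)$,

$$
E\,\partial e(\gamma,\xi^r)=p_j(r)\,E\,\partial e(\gamma^1,\xi').
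$$

Let $\Delta=(z_j(r)-z_j(r-1))(\xi')$, and put $\xi''=\xi'-(\Delta/\kappa)k$. At $\xi''$ the two measurements coincide, so $\gamma^1$ and $\gamma^0$ produce the same record. The chain rule gives

$$
\partial_ke(\gamma^1,\xi'')-\partial_ke(\gamma^0,\xi'')=\kappa\,\partial e(\gamma^1,\xi'').
$$

Integrating from $\xi''$ to $\xi'$, we obtain the exact identity

$$
\begin{aligned}
\kappa\,\partial e(\gamma^1,\xi')={}&\big[\partial_ke(\gamma^1,\xi'')-\partial_ke(\gamma^0,\xi'')\big]\\
&+\Delta\int_0^1\partial_k\partial e\big(\gamma^1,\xi''+s(\xi'-\xi'')\big)\,ds .
\end{aligned}\tag{14}
$$

All evaluation points in (14) differ from $\xi$ by vectors in one subspace of dimension at most $n+1$. These vectors, and $\Delta$, depend only on $\xi$ and on the indicators of channel $j$ before time $r$. Their $L^p$ norms are $O(\sigma)$ for every fixed $p$. To see this, condition on the age, then use the hypothesis, Gaussian moment bounds and (6).

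Let $\mathcal F_r$ be generated by $\xi$ and the indicators of channel $j$ up to time $r$. Define the martingale differences

$$
Z_r=E[\nabla_{\mathcal U}e\mid\mathcal F_r]-E[\nabla_{\mathcal U}e\mid\mathcal F_{r-1}]=(\gamma_j(r)-p_j(r))Y_r .
$$

Here $Y_r$ is $\mathcal F_{r-1}$-measurable and polynomial of degree at most $d-1$ in $\xi$. By (H3), $\|Y_r\|_2\lesssim\|Z_r\|_2$.

Average the bracket in (14) over the later indicators and over the other channels. The result is $k\cdot Y_r$, evaluated at $\xi''$ with $\gamma_j(r-1)=1$. Fixing at most two indicators increases an $L^2$ norm by at most $1/\delta$. Lemma 2(b), applied to both terms of (14), now gives

$$
\kappa\,\big|E\,\partial e(\gamma,\xi^r)\big|\lesssim\sigma^d\big(\|Z_r\|_2+\|\partial_{j,r}\nabla_{\mathcal U}e\|_2\big).
$$

Square and sum over $r$. Orthogonality of the $Z_r$ and Lemma 2(a) finish the proof. ∎

### B.2. The case $\rho=1$

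Call channel $j$ *quiet* if $m_j=0$. Equivalently, $c_j(A-I)$ vanishes on the spectral subspace of the unit circle. For any sequence $\chi(r)$ that vanishes for $r\le t/2$, not necessarily a trajectory, put

$$
\mathcal E(\chi)=\sum_{r<t}|\chi(r+1)-A\chi(r)|^2+\sum_{j\text{ quiet}}\sum_{r\le t}|c_j\chi(r)|^2+\frac1t\sum_{r\le t}|\chi(r)|^2 .
$$

We shall prove

$$
|f\chi(t)|\lesssim\mathcal E(\chi)^{1/2}\,(1+\|e\|_2).\tag{15}
$$

By taking real and imaginary parts, we may assume that $\chi$ is real.

*Step 1: making the state small at time $r$.* Let $r_0=\lfloor t/2\rfloor$, and define

$$
S=\sum_{i<r_0}A_c^{-i-1}B_cu(i),\qquad \Sigma=\operatorname{Cov}S,\qquad g=\Sigma^{-1/2}S .
$$

By controllability, $\Sigma>0$ for large $t$. The components of $g$ are orthonormal coordinates on a subspace $\mathcal U$. Write $\xi^\perp$ for the component of $\xi$ orthogonal to $\mathcal U$. Lemma 1 gives, uniformly in the row $\ell$,

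$$
|\ell\Sigma^{1/2}|^2\gtrsim t\max_{0\le i\le t}|\ell A_c^{-i-1}B_c|^2 .\tag{16}
$$

For $r\ge r_0$ we have $x_c(r)=A_c^r\Sigma^{1/2}(g+\theta(r))$, where

$$
\theta(r)=\Sigma^{-1/2}\Big(x_c(0)+\sum_{r_0\le i<r}A_c^{-i-1}B_cu(i)\Big)
$$

depends only on $\xi^\perp$. By (16) and controllability, for times up to $t$,

$$
\|\theta(r)\|_2\lesssim1,\qquad\|\theta(r+1)-\theta(r)\|_2\lesssim t^{-1/2}.
$$

Define $\xi^r$ by replacing $g$ with $-\theta(r)$. At this point $x_c(r)=0$, and every input still has bounded variance. Solving backwards gives $\|x_c(r-a)(\xi^r)\|_2\lesssim a^n$. The stable part and the noises also have bounded variance there. Thus the increment hypothesis of Lemma 3 holds with $\sigma=1$.

If $j$ is not quiet, then $c_j(A_c-I)A_c^kB_c\ne0$ for some $k<n$. Apply (16) to $\ell=c_j(A_c-I)A_c^{r-1}$. The stable part and the noises contribute only $O(1)$ to the gradient, so $\kappa_{j,r}\gtrsim\sqrt t$ for $r_0<r\le t$.

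Set

$$
T=\sum_{j,r}c_j\chi(r)\,\partial_{j,r}e(\gamma,\xi^r).
$$

Using (13) for the quiet channels and Lemma 3 for the others, we obtain
$$|E\,T|\lesssim\mathcal E(\chi)^{1/2}\|e\|_2.$$

*Step 2: relating $T$ to $f\chi(t)$.* Expand $e=\sum_{|I|\le d}g^Ie_I(\gamma,\xi^\perp)$ over multi-indices. Equivalence of norms gives $\|e_I\|_2\lesssim\|e\|_2$. Put $\phi_I(r)=(-\theta(r))^I$ and $\chi_I(r)=\phi_I(r)\chi(r)$. Then

$$
T=\sum_IT_I,\qquad T_I=\sum_{j,r}c_j\chi_I(r)\,\partial_{j,r}e_I .
$$

Let $\varrho_I^2=\sum_{r<t}|\chi_I(r+1)-A\chi_I(r)|^2$. The vector inside this sum equals

$$
\phi_I(r)\big(\chi(r+1)-A\chi(r)\big)+\big(\phi_I(r+1)-\phi_I(r)\big)\chi(r+1).
$$

Since $\theta$ is Gaussian, $\|\phi_I(r)\|_2\lesssim1$ and $\|\phi_I(r+1)-\phi_I(r)\|_2\lesssim t^{-1/2}$. Hence $E\varrho_I^2\lesssim\mathcal E(\chi)$.

Choose a matrix $K_0$ with $A+BK_0$ stable. For each value of $\xi^\perp$, let $\chi_I'$ be the trajectory starting from zero with input $\eta_I=K_0(\chi_I'-\chi_I)$. The difference $\chi_I'-\chi_I$ solves a stable recursion driven by the residuals above. Its $\ell^2$ norm is therefore $O(\varrho_I)$.

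Let $h_I$ be the direction that changes $u$ by $\eta_I$ and $v$ by $C(\chi_I-\chi_I')-L\eta_I$. Then

$$
h_I\perp\mathcal U,\qquad |h_I|\lesssim\varrho_I,\qquad \partial_{h_I}z=C\chi_I,\qquad \partial_{h_I}x=\chi_I'.
$$

The vector $h_I$ does not depend on $g$. Comparing the coefficients of $g^I$ in (12) gives

$$
h_I\cdot\nabla e_I=T_I-\mathbf 1_{\{I=0\}}\,f\chi_0'(t).
$$

Sum over $I$ and take expectations. We have $\chi_0'(t)=\chi(t)+O(\varrho_0)$, and Lemma 2(a) gives $E|h_I\cdot\nabla e_I|\lesssim\mathcal E(\chi)^{1/2}\|e\|_2$. Together with Step 1, this proves (15).

*Step 3: choosing $\chi$.* If $m\ge1$, the range of $A_c-I$ is nonzero and invariant. Its complexification contains an eigenvector $a$, with eigenvalue $\lambda$ of modulus one. Every quiet channel annihilates $a$. For $r\le t$, take

$$
\chi(r)=\lambda^{r-t}\max\Big(1-\frac{t-r}{\sqrt t},0\Big)a .
$$

Then $\chi(t)=a$ and $\mathcal E(\chi)\lesssim t^{-1/2}$. Choosing $f$ with $fa\neq0$ in (15) yields

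$$
\mathcal P_d(t)\gtrsim\sqrt t.\tag{17}
$$

If $m=1$, take instead the trajectory of A.4, for a coordinate row with $\alpha(f)=\alpha$. Choose $K_1$ with $A-K_1C$ stable, and write

$$\chi(r+1)=(A-K_1C)\chi(r)+K_1C\chi(r)+B\eta(r).$$

Since $\chi(0)=0$ and all $w_j\le1$, (8) gives

$$
\sum_{r\le t}|\chi(r)|^2\lesssim\sum_{r<t}\big(|C\chi(r)|^2+|\eta(r)|^2\big)\lesssim t\,[\chi]^2 .
$$

Thus $\mathcal E(\chi)\lesssim[\chi]^2$. Now (11) and (15) give $\mathcal P_d(t)\gtrsim t^\alpha$. Since $\mathcal P_d\le\mathcal P_1$, part 1 follows.

### B.3. The case $\rho>1$

Let $S=A_u^{-t}x_u(t)$. Its covariance converges to a positive definite matrix. Let $\mathcal U$ be spanned by the gradients of its components, and take $\xi^r=\xi^\perp$ for every $r$. Put $\sigma=t^{w/2}$.

The vector

$$x_u(r)-A_u^rS=-\sum_{r\le i<t}A_u^{r-i-1}B_uu(i)$$

has bounded variance. The one-step increments of $x_c$ have $L^2$ norm $O(\sigma)$. Therefore

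$$
z_j(r)-z_j(r-k)=c_j(A_u^r-A_u^{r-k})S+\text{a term of }L^2\text{ norm }O(k\sigma).
$$

At $\xi^\perp$ we have $S=0$, and orthogonal projection does not increase the variance of a linear function. So the increment hypothesis of Lemma 3 holds. Taking $k=1$, and using the invertibility of $A_u-I$, also gives $|c_jA_u^r|\lesssim\kappa_{j,r}+\sigma$.

Let $h$ be the fixed direction in the first $n$ inputs that produces the trajectory (7). Then $|\partial_hz_j(r)|\lesssim\kappa_{j,r}+\sigma$, and $\partial_hx(t)=A^ta$.

Evaluate (12) at $\xi^\perp$ and take expectations. The left side is $O(\|e\|_2)$ by Lemma 2. In the sum, use Lemma 3 for the terms carrying a factor $\kappa_{j,r}\ge1$ with $r\ge3$. The remaining terms carry a factor $O(\sigma)$, and (13) applies to them. The Cauchy–Schwarz inequality gives

$$
|fA^ta|\lesssim\sqrt t\,\sigma^d\,\|e\|_2 .
$$

Squaring and summing over the coordinate rows, we obtain

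$$\mathcal P_d(t)\gtrsim\mu(t)^2t^{-1-dw}\asymp t^{-dw}\mathcal P_1(t).$$

This proves part 2. The boundedness criterion follows from both parts and from Theorem 1(1). ∎
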